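# Decentralized Prediction Without the Largest Eigenvalue: Lower Bounds for Networked Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The prediction step of Simonetto, Mokhtari, Koppel, Leus, and Ribeiro uses the largest eigenvalue $L$ of the coupling Hessian, a global quantity. We show that it cannot be dispensed with if guarantees are to be uniform over networks of unknown topology and arbitrary size and degree. Let $m$ be the strong convexity constant, and suppose that nodes know only a bound $\bar L\ge1600m$ on $L$. Every algorithm whose error stays bounded for all $L\le\bar L$ needs $\Omega(\sqrt{\bar L/m})$ communication rounds per digit of accuracy, even at condition number 5 and with unlimited messages. Without such a bound, no network-independent linear rate is possible. A nodewise minimal residual method matches the lower bound and needs no information on the smallest eigenvalue. On networks of maximum degree $\Delta$, a version that uses no global constants loses a factor $O(\Delta^{1/4})$. For large $\Delta$ and $4\le L/m\le\sqrt\Delta$, this factor is optimal among deterministic anonymous methods that communicate through Hessian-vector products.**

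## I. Introduction

We study a connected network of $n$ nodes that track the minimizer of a cost that varies with time. Node $i$ controls a variable $\boldsymbol y^i\in\mathbb R^p$, and the stacked vector $\boldsymbol y\in\mathbb R^{np}$ should follow

$$\boldsymbol y^*(t):=\operatorname*{argmin}_{\boldsymbol y}F(\boldsymbol y;t),\qquad F:=\Phi+G. \tag{1}$$

Here $\Phi$ is a sum of $m$-strongly convex local costs and $G$ couples neighbors. The DePCoT method of Simonetto et al. [1] samples (1) with period $h$ and predicts the motion of $\boldsymbol y^*$ with $K=O(\log(1/h))$ communication rounds. Its guarantee is linear convergence to an error $O(h^2)$, with constants independent of the network. To run it, however, each node must be told the largest eigenvalue $L$ of $\nabla_{\boldsymbol{yy}}G$. We ask whether any algorithm has such a guarantee without this number.

Existing methods use global information or more structure. The journal version [2] splits the Hessian along its diagonal and assumes block diagonal dominance. The higher-order method [3] needs a contracting correction step, which its examples tune with the smoothness constant. Chebyshev iteration needs both ends of the spectrum [4], and decentralized conjugate gradients need global sums [5]. The parameter-free methods [6], [7] treat consensus problems, with rates that depend on the graph. The lower bounds [8]–[10] depend on the true problem constants, so they do not measure the cost of not knowing them.

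We first define the communication model (Section II-A) and a predictor in which each node selects its own polynomial (Section II-B). We then show that the two ends of the spectrum behave differently (Section III). The predictor attains an accelerated rate governed by the *true* smallest eigenvalue (Theorem 1). In contrast, every stable algorithm is limited by the *declared* bound on the largest eigenvalue, however loose that bound is (Theorem 2). The two results determine the optimal rate up to an absolute constant, and they carry over to tracking guarantees that hold from the first sample. We close with a numerical comparison of the bounds (Section IV). Proofs are in the appendices.

## II. Problem formulation and algorithm definition

Let $\mathcal N^i$ be the neighborhood of node $i$. As in [1],

$$\Phi(\boldsymbol y;t)=\sum_i\phi^i(\boldsymbol y^i;t),\qquad G(\boldsymbol y;t)=\sum_i\sum_{j\in\mathcal N^i\cup\{i\}}g^{i,j}(\boldsymbol y^i,\boldsymbol y^j;t), \tag{2}$$

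where the shared functions are symmetric and node $i$ knows $\phi^i$ and the $g^{i,j}$. At time $t_k=kh$, put $\mathbf H=\nabla_{\boldsymbol{yy}}F(\boldsymbol y_k;t_k)$ and $\boldsymbol b=\nabla_{t\boldsymbol y}F(\boldsymbol y_k;t_k)$. A prediction-correction step is

$$\boldsymbol y_{k+1|k}=\boldsymbol y_k-h\hat{\boldsymbol d},\qquad \boldsymbol y_{k+1}=\boldsymbol y_{k+1|k}-\gamma\nabla_{\boldsymbol y}F(\boldsymbol y_{k+1|k};t_{k+1}), \tag{3}$$

where $\hat{\boldsymbol d}$ approximates the prediction direction $\boldsymbol d:=\mathbf H^{-1}\boldsymbol b$.

### A. Decentralized prediction

Once neighbors have exchanged $\boldsymbol y_k$, node $i$ holds $\boldsymbol b^i$ and the $i$-th block row of $\mathbf H$.

In a *$K$-round algorithm*, nodes exchange messages with their neighbors $K$ times, and node $i$ then outputs $\hat{\boldsymbol d}^i$. Messages and local computations are unrestricted. Nodes may use random bits and distinct identifiers. They initially know nothing about the graph beyond their own links, and guarantees must hold for every assignment of identifiers and every numbering of links.

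A *product method* is a special case. It is deterministic and has no identifiers, and each node knows its off-diagonal blocks only as an unordered list. In each round, node $j$ chooses any number of vectors $\boldsymbol z^j$ as arbitrary functions of what it has seen, and node $i$ receives the corresponding sums $\sum_j\mathbf H^{ij}\boldsymbol z^j$.

The predictor of DePCoT is a product method. It truncates the Neumann series for $\mathbf H=\mathbf D-(\mathbf D-\mathbf H)$, where $\mathbf D\succeq\mathbf H$ is block diagonal. We consider three choices of $\mathbf D$:

$$\mathbf D^{ii}=\nabla_{\boldsymbol y^i\boldsymbol y^i}\phi^i+\bar L\,\mathbf I, \tag{4a}$$

$$\mathbf D^{ii}=\mathbf H^{ii}+\sum_{j\in\mathcal N^i}(\mathbf H^{ij}\mathbf H^{ji})^{1/2}, \tag{4b}$$

$$\mathbf D^{ii}=2\mathbf H^{ii}. \tag{4c}$$

The first is the choice of [1], with a declared bound $\bar L\ge L$. The second is a block form of the $\ell_1$-Jacobi splitting [11]. The third is admissible when each $g^{i,j}$ is convex. The last two use no global constants.

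### B. Nodewise minimal residual prediction

Put $\mathbf X=\mathbf D^{-1/2}\mathbf H\mathbf D^{-1/2}$ and $\boldsymbol v=\mathbf D^{-1/2}\boldsymbol b$. Let $T_l(x)=\cos(l\arccos(1-2x))$ be the Chebyshev polynomials of $[0,1]$. For $P=\sum_la_lT_l$, write $|P|=(\sum_la_l^2)^{1/2}$.

In $K$ rounds, the three-term recurrence gives node $i$ the blocks $[T_l(\mathbf X)\boldsymbol v]^i$ for $l\le K$. The node can therefore evaluate $[P(\mathbf X)\boldsymbol v]^i$ for every polynomial of degree at most $K$. With $J=\lceil K/2\rceil$, it solves

$$\min_{P\in\mathcal P}\ \Psi_i(P):=\sum_{l=0}^{J-1}\big\|[T_l(\mathbf X)P(\mathbf X)\boldsymbol v]^i\big\|^2, \tag{5}$$

where $\mathcal P=\{P:\deg P\le J,\ P(0)=1,\ |P|\le\sqrt2\}$. This is a convex least-squares problem in $J+1$ variables.

**Algorithm 1** Nodewise minimal residual prediction at node $i$

> **Input:** $\boldsymbol b^i$, the $i$-th block row of $\mathbf H$, the block $\mathbf D^{ii}$, and $K\ge1$.
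>
> 1. Compute $[T_l(\mathbf X)\boldsymbol v]^i$ for $l=0,\dots,K$, sending one vector in $\mathbb R^p$ per round.
> 2. Find a minimizer $P_i$ of (5), and put $U_i(x)=(1-P_i(x))/x$.
>
> **Output:** $\hat{\boldsymbol d}^i=(\mathbf D^{ii})^{-1/2}[U_i(\mathbf X)\boldsymbol v]^i$.

Algorithm 1 is a product method with the same communication cost as the predictor of DePCoT. Extrapolation at individual nodes was proposed for consensus in [12], and regularized extrapolation with global inner products is analyzed in [13]. Our comparison of a fitted polynomial with an unknown good one adapts an argument from adaptive filtering [14].

## III. Convergence analysis

We use the assumptions of [1], with its set $Y$ equal to $\mathbb R^{np}$.

*Assumption 1:* The local costs satisfy $m\mathbf I\preceq\nabla_{\boldsymbol{yy}}\Phi\preceq M\mathbf I$, with $m>0$.

*Assumption 2:* The aggregate coupling satisfies $\mathbf 0\preceq\nabla_{\boldsymbol{yy}}G\preceq L\mathbf I$.

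*Assumption 3:* The derivatives $\nabla_{t\boldsymbol y}F$, $\nabla_{\boldsymbol{yyy}}F$, $\nabla_{\boldsymbol yt\boldsymbol y}F$, and $\nabla_{tt\boldsymbol y}F$ are continuous, with norms at most $C_0>0$, $C_1$, $C_2$, and $C_3$, respectively.

As in [1], the individual $g^{i,j}$ need not be convex. We have added the bound $C_3$, which is needed only in Corollary 2(a).

Fix all constants except $L$, and let $\mathcal C(L)$ be the class of these problems on all connected networks. The *error* of an algorithm on a problem is

$$\frac m{C_0}\big(\mathbb E\|\hat{\boldsymbol d}-\boldsymbol d\|^2\big)^{1/2},$$

taken in the worst case over identifiers and link numberings. The output $\hat{\boldsymbol d}=\boldsymbol 0$ has error at most 1. The truncated series with (4a) has error at most $(\bar L/(m+\bar L))^{K+1}$.

**Theorem 1:** *Let Assumptions 1–3 hold. Let $\mathbf D$ be block diagonal with $\mu\mathbf D\preceq\mathbf H\preceq\mathbf D$, where $\mu\in(0,1)$ need not be known. The error of Algorithm 1 is at most*

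$$10K^{3/2}\mu^{-1}e^{-K\sqrt\mu}. \tag{6}$$

*For any $\lambda\in[m,\lambda_{\min}(\mathbf H)]$, the hypothesis on $\mathbf D$ holds with*

- *$1/\mu=1+\bar L/\lambda$ for (4a), if $\bar L\ge L$;*
- *$1/\mu=1+2\sqrt\Delta\,L/\lambda$ for (4b), if all degrees are at most $\Delta$;*
- *$1/\mu=2+2L/\lambda$ for (4c), if each $g^{i,j}$ is convex.*

Acceleration thus requires neither the smallest eigenvalue nor agreement on a polynomial. The next theorem shows that no algorithm adapts in the same way to the largest eigenvalue.

**Theorem 2:** *Let $4m\le L\le\bar L$ and $\bar L\ge1600m$. For every $K\ge1$ and $\varepsilon>0$ there are problems $\mathsf A\in\mathcal C(L)$ and $\mathsf B\in\mathcal C(\bar L)$ with the following property. Every $K$-round algorithm with error at most $\varepsilon$ on $\mathsf A$ has error at least*

$$\frac1{1000\,\varepsilon}\exp\Big(-40K\sqrt{m/\bar L}\Big)-1 \tag{7}$$

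*on $\mathsf B$. Both problems have $p=1$, $\nabla_{\boldsymbol{yy}}\Phi=m\mathbf I$, and the form $F=\frac12\boldsymbol y^\top\mathbf H\boldsymbol y+t\,\boldsymbol b^\top\boldsymbol y$ with $\|\boldsymbol b\|=C_0$.*

*If only product methods are considered, both networks can be taken to have maximum degree at most $C(\bar L/m+\bar L^2/L^2)$, where $C$ is an absolute constant.*

For $L=4m$, problem $\mathsf A$ has condition number at most 5. An algorithm that converges on it much faster than the bound $\bar L$ allows must make exponentially large errors on $\mathsf B$. This includes algorithms with local line searches, residual tests, or exact solves on neighborhoods.

To state the resulting rates, consider a family with one algorithm for each $K$, and let $\varepsilon_K$ be its worst error on a class. The family is *stable* on the class if $\sup_K\varepsilon_K<\infty$. Its *rate* there is $\liminf_K K^{-1}\ln(1/\varepsilon_K)$.

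**Corollary 1:** *Let $L\ge4m$.*

*(a) If $\bar L\ge\max(L,1600m)$, the best rate on $\mathcal C(L)$ among families stable on $\mathcal C(\bar L)$ lies between $\sqrt{m/(m+\bar L)}$ and $40\sqrt{m/\bar L}$.*

*(b) A family that is stable on every class $\mathcal C(\bar L)$ has rate zero on $\mathcal C(L)$.*

*(c) Restrict all classes to maximum degree $\Delta$, where $\Delta$ exceeds an absolute constant and $L\le m\sqrt\Delta$. Among product methods stable on every class, the best rate on $\mathcal C(L)$ is $\Theta(\Delta^{-1/4}\sqrt{m/L})$.*

The same limits apply to tracking guarantees of the form in [1, Theorem 1].

**Corollary 2:** *Write $e_k=\|\boldsymbol y_k-\boldsymbol y^*(t_k)\|$, and let $0<h\le1/2$.*

*(a) Run (3) with Algorithm 1, splitting (4a), $\bar L\ge L$, $0<\gamma\le1/(M+\bar L)$, and $K=\lceil2\sqrt{1+\bar L/m}\,\ln(1/h)\rceil$. Uniformly over $\mathcal C(L)$ and $k$,*

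$$e_k\le\frac{M+L}m(1-\gamma m)^ke_0+O(h^2).$$

*(b) Let $L,\bar L$ be as in Theorem 2. Consider any decentralized tracker, with unlimited memory, that has used at most $kK$ rounds when it outputs $\boldsymbol y_k$. Suppose that for all $k$ and all initial points it satisfies*

$$e_k\le A(e_0+h)\ \text{ on }\mathcal C(\bar L),\qquad e_k\le A(\rho^ke_0+h^2)\ \text{ on }\mathcal C(L).$$

*Then, with $A_0=Am/C_0$,*

$$K\ge\frac1{40}\sqrt{\frac{\bar L}m}\,\ln\frac1{1000A_0(1+A_0)h},\qquad \rho\ge e^{-40K\sqrt{m/\bar L}}. \tag{8}$$

If the first guarantee in (b) holds for every $\bar L$, even with $A$ depending on $\bar L$, then (8) forces $\rho\ge1$. Hence no tracker has a guarantee of the form in [1] without prior information on $L$.

## IV. Numerical evaluation of the bounds

Take $L=4m$ and a conservative bound $\bar L=10^6m$. The table gives the asymptotic number of rounds per decimal digit, computed from the bounds above rather than from simulations.

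| Predictor | Global information | Rounds per digit |
|---|---|---|
| Truncated series of [1] | $\bar L$ | about $2.3\times10^6$ |
| Algorithm 1 with (4a) | $\bar L$ | at most 2303 |
| Any family stable on $\mathcal C(\bar L)$ | $m,\bar L$ | at least 57 |
| Chebyshev iteration | $m,L$ | about 2.4 |

The sensor example of [1] has convex shared functions. There, Algorithm 1 with (4c) is accelerated and needs no global constants. Theorem 2 shows that convexity of the aggregate $G$ alone does not allow this.

The lower bounds have two limitations. For unrestricted algorithms, the degrees of the hard networks grow with $K$, and we do not know the optimal rate at fixed degree. Also, Corollary 2(b) does not bound the steady-state error on one fixed network, where the nodes could eventually compute $L$ globally.

## Appendix A: Proof of Theorem 1

The spectrum of $\mathbf X$ lies in $[\mu,1]$, so $\|T_l(\mathbf X)\|\le1$. Let $\boldsymbol w=\mathbf D^{1/2}(\boldsymbol d-\hat{\boldsymbol d})$. Then $\boldsymbol w^i=[P_i(\mathbf X)\mathbf X^{-1}\boldsymbol v]^i$.

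Fix any $P\in\mathcal P$, and put $U=(1-P)/x$ and $\boldsymbol f=P(\mathbf X)\mathbf X^{-1}\boldsymbol v$. Since $1/x=P(x)/x+U(x)$,

$$\boldsymbol w^i=[P_i(\mathbf X)\boldsymbol f]^i+[U(\mathbf X)P_i(\mathbf X)\boldsymbol v]^i.$$

Expand $P_i$ in the first term and $U$ in the second in the Chebyshev basis. Cauchy–Schwarz and $\Psi_i(P_i)\le\Psi_i(P)$ give

$$\|\boldsymbol w^i\|\le\Big(2\sum_{l=0}^J\|[T_l(\mathbf X)\boldsymbol f]^i\|^2\Big)^{1/2}+|U|\,\Psi_i(P)^{1/2}.$$

The right side no longer involves $P_i$. Taking the Euclidean norm over the nodes yields

$$\|\boldsymbol w\|\le\sqrt{2(J+1)}\,\|\boldsymbol f\|+|U|\sqrt J\,\|P(\mathbf X)\boldsymbol v\|. \tag{9}$$

Take for $P$ the degree-$J$ Chebyshev polynomial of $[\mu,1]$, normalized by $P(0)=1$. It is bounded by 1 on $[0,1]$. On $[\mu,1]$ it is bounded by

$$2\Big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Big)^J\le2e^{-K\sqrt\mu}.$$

By orthogonality, the coefficient norm of any polynomial is at most $\sqrt2$ times its maximum modulus on $[0,1]$. Thus $P\in\mathcal P$.

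The roots of $P$ lie in $[\mu,1]$, so $0\le1-P(x)\le Jx/\mu$ on $[0,\mu]$. On $[\mu,1]$, $U$ is bounded by $2/\mu$. Hence $|U|\le2\sqrt2J/\mu$, and (9) gives

$$\|\boldsymbol w\|\le10J^{3/2}\mu^{-1}e^{-K\sqrt\mu}\|\boldsymbol v\|.$$

Since $\mathbf D\succeq m\mathbf I$ and $J\le K$, (6) follows.

It remains to check the splittings. For $L'\ge0$ we have $\nabla_{\boldsymbol{yy}}\Phi+L'\mathbf I\preceq(1+L'/\lambda)\mathbf H$, which settles (4a).

For (4b), $\mathbf D-\mathbf H$ is a sum of one matrix per edge, and each is positive semidefinite by the singular value decomposition of $\mathbf H^{ij}$. For a unit vector $\boldsymbol x\in\mathbb R^p$,

$$\sum_{j\in\mathcal N^i}\boldsymbol x^\top(\mathbf H^{ij}\mathbf H^{ji})^{1/2}\boldsymbol x\le\sum_{j\in\mathcal N^i}\|\mathbf H^{ji}\boldsymbol x\|\le\sqrt\Delta\,L.$$

Thus $\mathbf D\preceq\nabla_{\boldsymbol{yy}}\Phi+2\sqrt\Delta L\mathbf I$.

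For (4c), a positive semidefinite matrix with two block rows is at most twice its block diagonal. Applying this to each edge gives $\mathbf H\preceq\mathbf D\preceq2(\nabla_{\boldsymbol{yy}}\Phi+L\mathbf I)$. ∎

## Appendix B: Proof of Theorem 2

In problem $\mathsf A$, certain target nodes must output a nonzero value. Problem $\mathsf B$ has exponentially more targets, all with the same information, although its data have the same norm. Their combined output is then much larger than the solution.

Normalize $m=1$. We construct vectors $\boldsymbol b$ with entries in $\{0,1\}$ and equally many ones in both problems, so a common rescaling gives $\|\boldsymbol b\|=C_0$. We may assume $\varepsilon\le1/9$, since otherwise (7) is negative. Put

$$R=K+1,\qquad a=\lfloor L/2\rfloor,\qquad \ell=\lfloor\sqrt{\bar L}/40\rfloor,\qquad \theta=\sqrt{\ell/(\ell+1)}.$$

Let $r\ge1$ be the largest integer with $3^{-r}\ge3\varepsilon$.

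### A. From templates to networks

A *template* is a finite set of classes. Each class $c$ has a rational mass $\pi_c>0$ and a type $\tau(c)\in\{1,\dots,r\}$. The template also has two nonnegative rational matrices $N^\pm$ of *densities*, with connected joint support, such that

$$\pi_cN^\pm_{cc'}=\pi_{c'}N^\pm_{c'c},\qquad N^+_{cc}\ge1.$$

Its *quotient* is $W=aI+N^+-N^-$. Adding equal amounts to $N^+$ and $N^-$ does not change $W$. We call such additions *neutral*.

**Lemma 1:** *Let $q\ge5$ be an integer such that $qN^\pm$ are integral, and put*

$$\nu=\frac2{\sqrt q}\max_c\sum_{c',\pm}\max(N^\pm_{cc'},N^\pm_{c'c})^{1/2}.$$

*For every sufficiently large multiple $n_0$ of a fixed integer, there is a connected loopless signed multigraph, with $n_0\pi_c$ nodes in class $c$, such that:*

1. *Each node of $c$ has $qN^\pm_{cc'}$ edges of sign $\pm$ to class $c'$.*
2. *If $\mathbf A^\pm$ are the two adjacency matrices, then $\mathbf G=a\mathbf I+(\mathbf A^+-\mathbf A^-)/q$ acts as $W$ on class-constant vectors. On their orthogonal complement its spectrum lies in $[a-\nu,a+\nu]$.*
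3. *At least half of the nodes of each class are* regular: *the edges on walks of length at most $R$ from the node form a tree.*

*Proof:* A random lift of a graph replaces each vertex by a fiber of a common size, and each edge by an independent uniform perfect matching between two fibers. We use the following consequence of the theorem of Bordenave and Collins [15]. For a fixed graph of maximum degree $e$, the adjacency matrix of a random lift has norm at most $2\sqrt e$ on vectors summing to zero on each fiber, with probability tending to one as the fibers grow.

For each sign and each pair $c\ne c'$ with positive prescribed degrees $e,e'$, take a random lift of the complete bipartite graph with these degrees. Within a class, take a random lift of the complete graph of the prescribed degree. Place the lifts on the classes by independent uniform bijections. This gives property 1.

On vectors with zero class sums, the base graphs have only the eigenvalues $0$ and $-1$. Each lift therefore has norm at most $2\sqrt{\max(e,e')}$ on such vectors. Summing block norms along each block row gives property 2. Each class is connected because $2\sqrt e<e$ for $e\ge5$, and so the whole graph is connected.

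Finally, expose the depth-$R$ neighborhood of a node one edge at a time. The number of edges is bounded independently of $n_0$, and each returns to an exposed node with probability $O(1/n_0)$. Markov's inequality gives property 3 with probability tending to one. ∎

To obtain a problem, merge parallel edges. Set $b^i=1$ on the nodes of type 1, called *sources*, and $b^i=0$ elsewhere. Define

$$\phi^i=\tfrac12(y^i)^2+tb^iy^i,\qquad g^{i,j}=\tfrac12\mathbf G_{ij}y^iy^j.$$

Then $\mathbf H=\mathbf I+\mathbf G$. We always use the same $q$ for the two templates below, and choose the two values of $n_0$ so that the numbers of sources agree.

### B. Two templates with the same signed sums

Template $\mathcal A$ has one class of mass 1 for each type. Its quotient $W_{\mathcal A}$ is the $r\times r$ tridiagonal matrix with 2 on the diagonal and $-1$ next to it. Its spectrum lies in $[0,4]$.

Template $\mathcal B$ has classes $(\tau,s)$ for $1\le\tau\le r$ and $0\le s\le S$. Class $(\tau,s)$ has type $\tau$ and mass $\psi(\tau,s)^2$, where $\psi(\tau,s)=9^{\tau-1}\theta^s$. Since $\sum_{s\ge0}\theta^{2s}=\ell+1$, we can choose $S$ so that

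$$\sum_{s=R}^{S-R}\theta^{2s}\ge\tfrac12(\ell+1)\theta^{2R}. \tag{10}$$

On $\ell_2(\mathbb Z^2)$, define the shifts $(Zf)(\tau,s)=f(\tau-1,s)$ and $(Vf)(\tau,s)=f(\tau,s-1)$. Put

$$Q=Z+\alpha V-\beta I,\qquad \alpha=\tfrac{80}9\sqrt{\ell(\ell+1)},\qquad \beta=9+\tfrac{80}9\ell.$$

Since $\alpha\le\beta$, we have $\|Q\|\le1+2\beta\le40\ell$. Let $W_{\mathcal B}$ be the principal submatrix, indexed by the classes, of

$$\psi^{-1}Q^*Q\psi=\Big(9Z^*+\tfrac{80\ell}9V^*-\beta I\Big)\Big(\tfrac19Z+\tfrac{80(\ell+1)}9V-\beta I\Big). \tag{11}$$

Exponential conjugations of this kind are familiar from the Hatano–Nelson model [16]. The matrix $W_{\mathcal B}$ is self-adjoint with respect to the masses. It is similar to a compression of $Q^*Q$, so its spectrum lies in $[0,\bar L]$. Its entries are multiples of $1/81$ of size $O(\bar L)$, with at most seven nonzero entries per row.

For both templates, let $N^\pm=(W-aI)_\pm+I$, with positive and negative parts taken entrywise.

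Define the *depth* of $(\tau,s)$ as $\min(s,S-s)$, and give the classes of $\mathcal A$ infinite depth. On functions of $\tau$ alone, (11) reduces to $9(Z^*-I)\cdot\frac19(Z-I)=2I-Z-Z^*$. Therefore every class $c$ of positive depth, in either template, satisfies

$$\sum_{c':\,\tau(c')=\tau}W_{cc'}=(W_{\mathcal A})_{\tau(c),\tau}\qquad(1\le\tau\le r). \tag{12}$$

The *targets* are the regular nodes in those classes of $\mathcal A$ and $\mathcal B$ that have type $r$ and depth at least $R$. We next modify the templates so that all targets have the same output distribution.

### C. Product methods

Add neutral densities within each class so that $\sum_{c'}N^+_{cc'}$ has a common value in both templates. This value can be a multiple of $1/81$ of size $O(\bar L)$, so $\nu=O(\sqrt{\bar L/q})$. Choose a multiple $q$ of 81, of size $O(1+\bar L/L^2)$, for which $\nu\le a$. All degrees are then $O(q\bar L)=O(\bar L+\bar L^2/L^2)$.

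We may run the method with parallel edges unmerged, since this does not affect the output of a regular node. By (12), the initial information of a node of positive depth depends only on its type.

Suppose that after $k$ rounds the same holds for all nodes of depth at least $k+1$. A node of depth at least $k+2$ then receives sums that, by (12), depend only on its type. By induction, all targets in both networks have the same output after $K$ rounds.

### D. Arbitrary algorithms

A general algorithm can also count neighbors and so estimate ratios of masses. To prevent this, we attach decoy classes of small mass and large degree, an idea from Kuhn, Moscibroda, and Wattenhofer [17].

Start again from $\mathcal A$ and $\mathcal B$, whose classes form generation 0. Let $N^\pm_c(\tau)$ be the total density of sign $\pm$ from $c$ to classes of type $\tau$. For $g=1,\dots,R$, perform the following step on both templates.

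1. Choose a common integer $u_g$ larger than every current $N_c^+(\tau)$.
2. For each current class $c$ and each type $\tau$, create a copy of the original $\mathcal A$. Its classes have generation $g$ and parent $c$.
3. Join $c$ to the type-$\tau$ class of this copy by neutral densities. These equal $u_g-N_c^+(\tau)$ on the side of $c$ and a common integer $u'_g$ on the other side. Give every class of the copy the mass $\pi_c(u_g-N_c^+(\tau))/u'_g$.

Choose $u'_g$ so large that the step adds mass at most $1/R$ to either template. The final quotient is the direct sum of the original quotient and copies of $W_{\mathcal A}$. Choose a common $q$, admissible in Lemma 1, for which $\nu\le a$.

The *record* of a new class consists of its generation, the type at which its copy was attached, and its own type. Following parents leads to a generation-0 class, called the *root*. Let $0\le k\le R$, and let $c$ be a class whose root has depth at least $k$. In the chain from the root to $c$, find the last class of generation at most $R-k$. The *$k$-name* of $c$ is the type of that class, followed by the records of the later classes in the chain. For $k\ge1$, the $k$-name determines the $(k-1)$-name.

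**Lemma 2:** *For $1\le k\le R$, the $k$-name of a class determines its type. It also determines its total density of each sign to the classes with any given $(k-1)$-name. The dependence is the same in both templates.*

*Proof:* The type is the last one that occurs in the name. The neighbors of the class $c$ have roots of depth at least $k-1$, so their $(k-1)$-names are defined.

Suppose first that $c$ has generation at most $R-k$. Its neighbors of generation at most $R-k+1$ have their types as $(k-1)$-names. By step $R-k+1$, the positive density to those of each type is $u_{R-k+1}$. The negative density is then fixed by (12), which also holds for decoy classes. Every other neighbor is a child created at a step $g\ge R-k+2$. Its $(k-1)$-name is $(\tau(c);(g,\tau,\tau))$ for some $\tau$, and the density to it is $u_g-u_{g-1}$ for each sign.

Suppose now that $c$ has generation $g>R-k$. Its neighbors are among its parent, the classes of its own copy, and its children. Their $k$-names are obtained from that of $c$ by deleting, modifying, or appending a last record. The densities to the parent and within the copy are fixed by the record of $c$. Together with the type of the parent, they fix the densities added at step $g+1$. Each later step $g'$ adds $u_{g'}-u_{g'-1}$ for each type. All of this is determined by the $k$-name of $c$. ∎

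All targets have the same $R$-name, namely $r$. We match the depth-$R$ trees around any two targets level by level, so that matched nodes at distance $j$ have equal $(R-j)$-names. Lemma 2 matches their neighbors by sign and $(R-j-1)$-name. For $j\ge1$, their predecessors agree in both respects and can be matched with each other, so the matching extends to the next level. The resulting isomorphism preserves signs and types, and hence all local functions.

Now draw distinct identifiers uniformly from one sufficiently large range, and number the links at each node uniformly at random. Everything a target can learn in $K$ rounds then has the same distribution for all targets in both networks. So does its output.

### E. Comparing the errors

In both constructions $\nu\le a$. By Lemma 1, the resulting problems satisfy $\mathsf A\in\mathcal C(L)$ and $\mathsf B\in\mathcal C(\bar L)$.

Let $Y$ have the common distribution of the targets' outputs, and write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

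In $\mathsf A$, the exact value at a target is

$$x=[(I+W_{\mathcal A})^{-1}]_{r1}=\frac1{\det(I+W_{\mathcal A})}\ge3^{-r},$$

by Hadamard's inequality. The targets have mass at least $1/2$, and the sources, including decoys, have mass at most 2. Error at most $\varepsilon$ therefore implies $\|Y-x\|_2\le2\varepsilon$. Hence $\|Y\|_2\ge3^{-r-1}$.

In $\mathsf B$, the sources have mass at most $2(\ell+1)$. By (10), the targets have mass at least $\frac14\,81^{r-1}(\ell+1)\theta^{2R}$. Since $\|\boldsymbol d\|\le\|\boldsymbol b\|$, the error $\varepsilon_{\mathsf B}$ satisfies

$$1+\varepsilon_{\mathsf B}\ge\frac{(\mathbb E\|\hat{\boldsymbol d}\|^2)^{1/2}}{\|\boldsymbol b\|}\ge\frac{9^{r-1}\theta^{K+1}}{\sqrt8}\,3^{-r-1}\ge\frac{3^r\theta^K}{108},$$

where we used $\theta\ge2^{-1/2}$. The maximality of $r$ gives $3^r>1/(9\varepsilon)$. Finally, $\theta^K\ge e^{-K/(2\ell)}$ and $\ell\ge\sqrt{\bar L}/80$. This proves (7). ∎

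## Appendix C: Proofs of the corollaries

*Corollary 1.* If the errors on $\mathcal C(\bar L)$ are at most $E$, Theorem 2 shows that the worst error on $\mathcal C(L)$ is at least

$$\frac{e^{-40K\sqrt{m/\bar L}}}{1000(1+E)}.$$

Together with Theorem 1 for (4a), this proves (a). Letting $\bar L\to\infty$ proves (b).

For (c), take $\bar L=cL\sqrt\Delta$, where $c>0$ is an absolute constant with $C(c+c^2)\le1$. For large $\Delta$, the hypotheses of Theorem 2 hold and its networks for product methods have degree at most $\Delta$. This bounds the rate from above. Theorem 1 for (4b) gives the matching rate. ∎

*Corollary 2(a).* With the stated $K$, the bound (6) is $O(h)$. Hence $\|\hat{\boldsymbol d}\|=O(1)$ and $\|\mathbf H\hat{\boldsymbol d}-\boldsymbol b\|=O(h)$. Taylor's theorem and Assumption 3 give

$$\|\nabla_{\boldsymbol y}F(\boldsymbol y_{k+1|k};t_{k+1})\|\le\|\nabla_{\boldsymbol y}F(\boldsymbol y_k;t_k)\|+O(h^2).$$

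The correction multiplies the gradient by $\mathbf I-\gamma\bar{\mathbf H}$, where $\bar{\mathbf H}$ is an average of Hessians. This matrix has norm at most $1-\gamma m$. Iterate, and use $me_k\le\|\nabla_{\boldsymbol y}F(\boldsymbol y_k;t_k)\|\le(M+L)e_k$. ∎

*Corollary 2(b).* On the problems of Theorem 2, $\boldsymbol y^*(t)=-t\boldsymbol d$. Start the tracker at $\boldsymbol y_0=\boldsymbol 0$. Then $-\boldsymbol y_1/h$ is the output of a $K$-round algorithm, with error at most $A_0h$ on $\mathsf A$ and at most $A_0$ on $\mathsf B$. The first inequality in (8) follows from (7).

For the second, run the tracker from $\boldsymbol 0$ on the static cost $\frac12\boldsymbol y^\top\mathbf H\boldsymbol y-\boldsymbol b^\top\boldsymbol y$. Assumption 3 places no restriction on $B=\|\boldsymbol b\|$, and $\boldsymbol y_k$ is a $kK$-round approximation of $\mathbf H^{-1}\boldsymbol b$. Theorem 2, with $B$ in place of $C_0$, gives

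$$1000A\Big(\rho^k+\frac{mh^2}B\Big)\Big(1+A+\frac{Amh}B\Big)\ge e^{-40kK\sqrt{m/\bar L}}.$$

Let $B\to\infty$, take $k$-th roots, and let $k\to\infty$. ∎
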